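# Outer Approximation by Cone Cuts for Pseudo-Convex Mixed-Integer Nonlinear Programs without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer nonlinear programs whose objective and constraints are continuous and semistrictly quasi-convex, for instance differentiable and pseudo-convex. The continuous variables range over a compact convex set, and the $p$ integer variables range over the set $Y$ of integer points of a polytope. Subproblems with fixed integer variables are solved exactly, and only the order of their optimal values is used. No derivative or constraint qualification is needed.

We prove that $2^{O(p)}$ subproblems define an equivalent master problem, however large $Y$ is. We also give an algorithm that solves at most $B$ independent subproblems per iteration and stops within $\lceil(1+\eta)\log|Y|/\log B\rceil$ iterations, for $0<\eta\le1$, $|Y|\ge2$ and $B\ge C_\eta^{\,p}$. For every $Y$, a deterministic method that sees only subproblem values needs at least $\log((|Y|+1)/2)/\log(B+1)$ iterations in the worst case. The bounds count subproblems and iterations, not arithmetic operations.

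**Keywords.** Cone cut; Covering radius; Master problem; Mixed-integer nonlinear programming; Outer approximation; Pseudo-convexity.

## 1. Introduction

We consider the mixed-integer nonlinear program (MINLP)

$$
(\mathrm P)\quad\begin{cases}\min\limits_{x,y}\ f(x,y)\\ \text{s.t. } g_i(x,y)\le0,\ i=1,\dots,m,\\ \qquad x\in X,\ y\in Y,\end{cases}
$$

where $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and $Y\subseteq\mathbb Z^p$ is nonempty and finite, with $p\ge1$.

Outer approximation (OA) alternates between subproblems in which $y$ is fixed and a mixed-integer linear (MILP) master problem built from their solutions. It is due to Duran and Grossmann [6] and was extended by Fletcher and Leyffer [7]. Nonsmooth convex problems are treated in [20], and the connection between constraint qualifications and cycling is studied in [17]. Cutting plane and linearization methods under generalized convexity appear in [9, 21].

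Wei, Chen and Yao [19] considered a smooth convex objective, differentiable pseudo-convex constraints and calm subproblems. Their Theorem 4.2 reformulates (P) as an MILP with cuts from all $|Y|$ subproblems, and their Theorem 4.4 asserts finite termination at an optimal solution. These theorems give no bound better than enumeration. They also need a correction, because the cut used for an infeasible subproblem can remove feasible points (Example 5.1).

Quantitative results are of two kinds.

- When suitable subgradients are available, optimality has a certificate with $2^p$ points [1, 2], and centerpoints give sequential methods that are logarithmic in the range of $y$ [3].
- Without subgradients, one can exclude cones spanned by evaluated points [5, 14, 18]. For comparisons at integer points in a ball of radius $N$, the best earlier bound known to us is $2^{O(p^2\log(p+1))}\log N$, due to Veselov, Gribanov, Zolotykh and Chirkov [18]. It is still the bound used in [12].

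The aim of this paper is to obtain a range-independent master problem, and a nearly optimal number of iterations, from comparisons alone. Suppose that $f$ and all $g_i$ are continuous and semistrictly quasi-convex, that $Y=\operatorname{conv}(Y)\cap\mathbb Z^p$, and that subproblems are solved exactly. We prove the following.

1. Problem (P) is equivalent to a master problem with at most $C^p$ cone cuts, where $C$ is an absolute constant (Theorem 4.1). The bound does not depend on $Y$, $n$ or $m$. Some instances need $3^p$ cone cuts (Example 5.2).
2. With batches of $B\ge C_\eta^{\,p}$ independent subproblems, $\max\{1,\lceil(1+\eta)\log|Y|/\log B\rceil\}$ iterations suffice (Theorem 4.2). For $Y=\{1,\dots,N\}^p$ with $N\ge2$, this gives $O(\log N)$ iterations, independently of $p$, and $2^{O(p)}\log N$ comparisons in total.
3. For every $Y$, no deterministic method based on subproblem values can guarantee fewer than $\log((|Y|+1)/2)/\log(B+1)$ iterations (Theorem 4.3).

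Our constants are large. Unlike [18], we do not bound the work done between subproblems.

One ingredient comes from Luo's single-exponential algorithm for integer programming [15]. He puts prices on linear functions, bounds a branching tree by polynomial interpolation, and uses Hörmander's theorem to show that positive prices force a small covering radius. Section 3 is a variant of his argument with a different potential and a larger constant. We prove it in full, but the method is his. Our contribution is to show how nets of ranked integer points interact with the covering radius (Propositions 4.2 and 4.3), and to derive the theorems above.

Section 2 collects geometric and analytic tools. Section 3 partitions a finite set of integer points into thick pieces. Section 4 contains the reformulation and the algorithm. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

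For a finite $A\subseteq\mathbb Z^p$, put $\widehat A:=\operatorname{conv}(A)\cap\mathbb Z^p$. We call $A$ *lattice-convex* if $A=\widehat A$. When working in $\operatorname{aff}A$, of dimension $d\ge1$, we use affine coordinates in which its integer points form $\mathbb Z^d$. Volumes refer to these coordinates.

For a nonempty compact convex set $K\subseteq\mathbb R^d$, let

$$\sigma(K):=\max\big(\{0\}\cup\{t>0: K+t\mathbb Z^d=\mathbb R^d\}\big).$$

This is the reciprocal of the covering radius. Thus $\sigma(K)\ge1$ means that every translate of $K$ contains an integer point.

The function $\sigma$ is monotone, translation invariant and positively homogeneous, and $\sigma(K)^d\le\operatorname{vol}K$. It is therefore continuous in the Hausdorff metric: use homogeneity at sets with interior, and the volume bound at the other sets.

**Lemma 2.1.** *If $\sigma(K)\ge2$, then $2^{-d}\operatorname{vol}K\le|K\cap\mathbb Z^d|\le2^d\operatorname{vol}K$.*

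*Proof.* By averaging, some translate $K/2+b$ contains at least $\operatorname{vol}(K/2)$ integer points. Since $\sigma(K/2)\ge1$, we may change $b$ by an integer vector so that $b\in K/2$. The translate then lies in $K$, which gives the lower bound.

For the upper bound, take a measurable fundamental domain $U\subseteq K$ of $\mathbb Z^d$. The sets $z+U$ with $z\in K\cap\mathbb Z^d$ are disjoint and lie in $2K$. □

**Lemma 2.2.** *Every convex body $L\subseteq\mathbb R^d$ has an interior point $c$ such that, for all $a\in\mathbb R^d$, the set $L_a:=\{x\in L:a^Tx\ge a^Tc\}$ satisfies*

$$\sigma(L_a)\ge\tfrac14\sigma(L),\qquad \operatorname{vol}L_a\ge\tfrac13\,2^{-d}\operatorname{vol}L .$$

We call $c$ a *center* of $L$.

*Proof.* Scale $L$ so that $\sigma(L)=2$. Choose a measurable map $U:\mathbb R^d/\mathbb Z^d\to L/2$ with $U(\tau)\equiv\tau$, and put $c_1:=2\int U(\tau)\,d\tau\in L$.

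Fix a class $t$. The points $U(\tau)+U(t-\tau)$ belong to $L$, are congruent to $t$, and have mean $c_1$. One of them therefore lies in $L^1:=\{x\in L:a^Tx\ge a^Tc_1\}$. As $t$ is arbitrary, $\sigma(L^1)\ge1$.

Let $c_2$ be the centroid of $L$, and define $L^2$ in the same way. Grünbaum's inequality [8] gives $\operatorname{vol}L^2\ge e^{-1}\operatorname{vol}L$. For $c:=(c_1+c_2)/2$ we have $L_a\supseteq(L^1+L^2)/2$, and both estimates follow. □

For $0<\varepsilon<1$, an *$\varepsilon$-net* of a finite set $S$ is a subset of $S$ that meets every convex set containing at least $\varepsilon|S|$ points of $S$.

**Lemma 2.3.** *There is an absolute constant $C_0$ such that every nonempty finite lattice-convex set $S\subseteq\mathbb Z^p$ has an $\varepsilon$-net with at most $C_0^p\varepsilon^{-1}\log(2/\varepsilon)$ points.*

*Proof.* Let $Z$ be convex, and suppose that $T:=Z\cap S$ is nonempty. At least $2^{-p}|T|^2$ ordered pairs of points of $T$ are congruent modulo 2, and their midpoints belong to $T$. Hence, for some $c\in T$, the symmetric set $M:=\{u:c\pm u\in T\}$ has at least $2^{-p}|T|$ elements.

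Put $D:=\operatorname{conv}M$. Fix $u_0$ in a largest class of $M$ modulo 4. As $u$ runs through that class, the vectors $(u-u_0)/4$ give at least $8^{-p}|T|$ integer points of $D/2$.

In the span of $D$, the polar of $D$ has a $\frac12$-dense subset, in its own norm, with at most $5^p$ points. By polarity, there is a polytope $P$ with $D/2\subseteq P\subseteq D$ that is an intersection of at most $k:=5^p+2p$ halfspaces. Thus $c+P\subseteq Z$ contains at least $8^{-p}|T|$ points of $S$.

Intersections of $k$ halfspaces in $\mathbb R^p$ have VC dimension $V=O(pk\log k)$ [4]. By the $\varepsilon$-net theorem [4, 10], some $O(V\delta^{-1}\log(2/\delta))$ points of $S$ meet every such intersection containing at least $\delta|S|$ points of $S$. Take $\delta=8^{-p}\varepsilon$. □

We also need two standard facts about the torus $\mathbb T:=(\mathbb C\setminus\{0\})^d$, whose identity is denoted by $\mathbf 1$. Let $\pi$ be a proper birational morphism from a smooth variety to $\mathbb T$, and let $\Delta$ be a prime divisor on that variety. Write $\operatorname{ord}_\Delta$ for the order of vanishing along $\Delta$, and put $a(\Delta):=1+\operatorname{ord}_\Delta(\operatorname{Jac}\pi)$.

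The first fact follows by changing variables on a resolution of singularities; see [13, Section 3].

**Lemma 2.4.** *Let $h_j$ be finitely many nonzero Laurent polynomials, and let $\theta_j\ge0$. Suppose that $\sum_j\theta_j\operatorname{ord}_\Delta h_j<a(\Delta)$ for all $\pi$ and $\Delta$ with $\mathbf 1\in\pi(\Delta)$. Then $\prod_j|h_j|^{-2\theta_j}$ is integrable near $\mathbf 1$.*

The second is a case of Hörmander's estimate [11, Theorem 4.2.6].

**Lemma 2.5.** *Let $\psi$ be plurisubharmonic on $\mathbb T$, and let $\varepsilon>0$. Let $\chi$ be smooth with compact support in $\mathbb T$ and $\int|\bar\partial\chi|^2e^{-\psi}<\infty$. Then there is a function $\upsilon$ with $\bar\partial\upsilon=\bar\partial\chi$ and $\int_{\mathbb T}|\upsilon|^2e^{-\psi}(1+|\zeta|^2)^{-\varepsilon}<\infty$. The integrals are taken with respect to Lebesgue measure.*

## 3. Partitions into Thick Sets

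Fix $s:=100$. A nonempty finite set $A\subseteq\mathbb Z^p$ is *thick* if it is a singleton or if $\sigma(\operatorname{conv}A)\ge s$ in $\operatorname{aff}A$. We partition finite sets into few thick ones, following the method of Luo [15, Sections 2.1, 2.2 and Theorem 5.1].

A *price system* for $A$ consists of complex affine functions $\ell=(\ell_1,\dots,\ell_k)$ and prices $\omega\in[0,\infty)^k$. We require that the $\ell_i$, together with the constants, span all complex affine functions on $\operatorname{aff}A$.

The *cost* of a monomial $\ell^\alpha$ is $\omega^T\alpha$. Let $E_c(A)$ be the space of functions on $A$ spanned by the monomials of cost at most $c$. With $|\omega|:=\sum_i\omega_i$, define

$$\Phi_A(\ell,\omega):=\int_0^\infty e^{-c}\dim E_c(A)\,dc,\qquad G(A):=\inf_{\ell,\omega}e^{s|\omega|}\Phi_A(\ell,\omega).$$

Equivalently, $\Phi_A$ is the maximum of $\sum_{\alpha\in\Gamma}e^{-\omega^T\alpha}$ over all sets $\Gamma$ of exponents whose monomials are linearly independent on $A$. A set $\Gamma$ attains this maximum exactly when, for every $c$, its monomials of cost at most $c$ form a basis of $E_c(A)$. We call such a set *greedy*.

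A price system for $A$ is also one for each subset of $A$. The coordinate functions with prices $1/s$ give $\Phi_A\le(1-e^{-1/s})^{-p}\le(s+1)^p$. Hence

$$1\le G(A')\le G(A)\le(e(s+1))^p\le275^p\qquad(\emptyset\ne A'\subseteq A).\tag{3.1}$$

If $d:=\dim\operatorname{aff}A\ge1$, the infimum is attained by a basis of $d$ linear functions in lattice coordinates. Indeed, deleting redundant functions cannot increase the objective. Subtracting constants, and orthonormalizing in order of increasing price, preserve every $E_c(A)$. Zero prices give the value $|A|$, so we may also assume $s|\omega|\le\log|A|$. On the resulting compact set the objective is lower semicontinuous, because linear independence is an open condition.

**Proposition 3.1.** *If all prices of such a minimizing basis are positive, then $A$ is thick.*

*Proof.* We regard $A$ as a subset of $\mathbb Z^d$. Let $J:=|A|$. Take a greedy set $\alpha_1,\dots,\alpha_J$, ordered so that the costs $c_j:=\omega^T\alpha_j$ are nondecreasing. Put $\gamma_j:=e^{-c_j}/\Phi_A(\ell,\omega)$, so that $\sum_j\gamma_j=1$.

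*Step 1: consequences of minimality.* Differentiating the objective at $(\ell,t\omega)$ at $t=1$ gives

$$\sum_j\gamma_jc_j=s|\omega|.\tag{3.2}$$

Let $\ell'$ arise from $\ell$ by an invertible linear change that mixes only functions of equal price, and let $u\in[0,\infty)^d$. The systems $(\ell',\omega)$ and $(\ell,\omega)$ have the same spaces $E_c(A)$. We claim that $(\ell',\omega)$ has a greedy set $\beta_1,\dots,\beta_J$ with $\omega^T\beta_j=c_j$ and

$$\sum_j\gamma_j\,u^T\beta_j\le s|u|.\tag{3.3}$$

For $0<t\le1$, the greedy sets of $(\ell',\omega+tu)$ have bounded costs, since polynomials of degree less than $J$ interpolate on $A$. As $\omega>0$, only finitely many sets occur. One of them is greedy along a sequence $t\downarrow0$, and hence also at $t=0$. Along that sequence, minimality gives

$$e^{st|u|}\sum_je^{-c_j-tu^T\beta_j}\ge\sum_je^{-c_j}.$$

Taking the derivative at zero proves (3.3).

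*Step 2: orders of vanishing.* Let $\partial_i$ be the linear combination of the operators $\zeta_k\,\partial/\partial\zeta_k$ that satisfies $\partial_i\zeta^a=\ell_i(a)\zeta^a$. Choose Laurent polynomials $h_1,\dots,h_J$, with exponents in $A$, such that $\partial^{\alpha_i}h_j(\mathbf 1)=\delta_{ij}$. Greediness gives

$$\partial^\alpha h_j(\mathbf 1)=0\quad\text{whenever }\omega^T\alpha<c_j.\tag{3.4}$$

We show that every $\Delta$ with $\mathbf 1\in\pi(\Delta)$ satisfies

$$\sum_j\gamma_j\operatorname{ord}_\Delta h_j\le s\,a(\Delta).\tag{3.5}$$

Let $R$ be the discrete valuation ring of $\Delta$. Take local coordinates $\xi_1,\dots,\xi_d$ at a general point of $\Delta$, with $\Delta=\{\xi_1=0\}$. Consider the $R$-module generated by

$$\xi_1\,\partial/\partial\xi_1,\quad \partial/\partial\xi_2,\quad\dots,\quad\partial/\partial\xi_d.$$

No derivation in this module decreases $\operatorname{ord}_\Delta$. The matrix expressing these generators through the $\partial_i$ has entries in $R$, and its determinant has order $a(\Delta)$.

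Order the $\partial_i$ by price, and make this matrix triangular by row operations over $R$. Then apply the Smith normal form to each diagonal block of equal prices. We obtain generators

$$\vartheta_i=\xi_1^{u_i}\sum_{\omega_j=\omega_i}r_{ij}\partial_j+\sum_{\omega_j<\omega_i}r'_{ij}\partial_j .$$

Here the block diagonal matrix $(r_{ij})$ is invertible over $R$, all $u_i\ge0$, and $|u|=a(\Delta)$.

Choose a point of $\Delta$ at which $(r_{ij})$ is regular and invertible. Its value $(\bar r_{ij})$ there defines a basis $\ell'_i:=\sum_j\bar r_{ij}\ell_j$. Take the $\beta_j$ of (3.3) for this $\ell'$ and $u$.

Expand $\vartheta^{\beta_j}$ in the operators $\partial^\alpha$, with coefficients on the left. Whenever a derivative falls on a coefficient, the cost drops strictly, because all prices are positive. So the part of cost $c_j$ is the formal commutative product

$$\xi_1^{u^T\beta_j}\prod_i\Big(\sum_kr_{ik}\partial_k\Big)^{\beta_{j,i}},$$

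and all other terms are cheaper.

On Laurent polynomials with exponents in $A$, the operators $\partial^\alpha$ satisfy the same linear relations as the functions $\ell^\alpha$ on $A$. On such polynomials we therefore have

$$\vartheta^{\beta_j}=\sum_{c_i\le c_j}H_{ji}\,\partial^{\alpha_i}$$

for a block triangular matrix $H$ of rational functions.

Divide row $j$ of each diagonal block by $\xi_1^{u^T\beta_j}$. The resulting block is regular at the chosen point. Its value there expresses the $\ell'^{\beta_j}$ through the $\ell^{\alpha_i}$ of the same cost, modulo cheaper monomials. This value is invertible, since both sets are greedy.

Let $q=J$, or let $q$ satisfy $c_q<c_{q+1}$. Then

$$\det(\vartheta^{\beta_j}h_k)_{j,k\le q}=\det(H_{ji})_{j,i\le q}\ \det(\partial^{\alpha_i}h_k)_{i,k\le q}.$$

The last factor is a Laurent polynomial equal to 1 at $\mathbf 1\in\pi(\Delta)$, so its order is zero. The first factor on the right has order $\sum_{j\le q}u^T\beta_j$. The left side has order at least $\sum_{k\le q}\operatorname{ord}_\Delta h_k$. Hence

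$$\sum_{j\le q}\operatorname{ord}_\Delta h_j\le\sum_{j\le q}u^T\beta_j .$$

The weights $\gamma_j$ are positive, nonincreasing, and constant on equal costs. Summation by parts and (3.3) now give (3.5).

*Step 3: an integer point.* Fix $b\in\mathbb R^d$ and $0<\varepsilon<1$. Put $\kappa:=\varepsilon|\omega|/\min_i\omega_i$, and consider the plurisubharmonic function

$$\psi:=\frac{2(1-\varepsilon)}s\sum_j\gamma_j\log|h_j|+\kappa\log|\zeta-\mathbf 1|^2+2\sum_i(b_i+1)\log|\zeta_i| .$$

By (3.5) and Lemma 2.4, $e^{-\psi}$ is locally integrable on a punctured neighborhood of $\mathbf 1$.

It is not integrable on any neighborhood of $\mathbf 1$. To see this, use coordinates $\tau$ centered at $\mathbf 1$ with $\partial_i=\partial/\partial\tau_i$, and put $\varrho:=\max_i|\tau_i|^{1/\omega_i}$. By (3.4), $h_j=O(\varrho^{c_j})$. Also $|\zeta-\mathbf 1|=O(\varrho^{\min_i\omega_i})$. By (3.2), $e^{-\psi}$ is therefore at least a positive multiple of $\varrho^{-2|\omega|}$. The set $\{\varrho\le t\}$ has volume proportional to $t^{2|\omega|}$, so the integral diverges.

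Apply Lemma 2.5 to a cutoff $\chi$ with small support that equals 1 near $\mathbf 1$. The solution $\upsilon$ is holomorphic near $\mathbf 1$, and nonintegrability forces $\upsilon(\mathbf 1)=0$. Thus $\chi-\upsilon$ is a nonzero holomorphic function on $\mathbb T$. Let $z\in\mathbb Z^d$ be an exponent that occurs in its Laurent series.

Write $x_i=\log|\zeta_i|$, and let $h$ be the support function of $b+\operatorname{conv}(A)/s$. Then

$$\psi+\varepsilon\log(1+|\zeta|^2)\le2h(x)+2\sum_ix_i+C'\varepsilon\|x\|+O(1),$$

where $C'$ does not depend on $\varepsilon$. In logarithmic polar coordinates, Lebesgue measure has density $e^{2\sum_i x_i}$. Parseval's identity therefore gives

$$\int_{\mathbb R^d}e^{2z^Tx-2h(x)-C'\varepsilon\|x\|}\,dx<\infty .$$

The exponent is continuous and positively homogeneous in $x$, so it is nowhere positive. Hence $z$ lies within distance $C'\varepsilon/2$ of $b+\operatorname{conv}(A)/s$. Letting $\varepsilon\downarrow0$, we see that this compact set contains an integer point. As $b$ is arbitrary, $A$ is thick. □

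**Proposition 3.2.** *Every nonempty finite set $A\subseteq\mathbb Z^p$ has a partition into thick sets $A_i$ with $\sum_iG(A_i)\le G(A)$. If $A$ is not thick, every $A_i$ has smaller affine dimension than $A$.*

*Proof.* Suppose that $A$ is not thick. By Proposition 3.1, a minimizing basis has a function $\ell_1$ of price zero. Partition $A$ according to the value of $\ell_1$. Each part has smaller dimension.

The indicator of each part is a polynomial in $\ell_1$, and so it has cost zero. Thus $E_c(A)$ is the direct sum of the corresponding spaces of the parts, and $\Phi$ is additive over the parts. Their values of $G$ therefore sum to at most $G(A)$. Apply induction on the dimension to each part. □

## 4. Pseudo-Convex MINLP and the Outer Approximation Algorithm

We make two assumptions on (P).

**A1.** *Each function $h\in\{f,g_1,\dots,g_m\}$ is continuous on $X\times\operatorname{conv}Y$. It is also semistrictly quasi-convex there, in the sense that*

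$$h(a)<t,\ \ h(b)\le t,\ \ 0<\lambda\le1\quad\Longrightarrow\quad h(\lambda a+(1-\lambda)b)<t .$$

**A2.** *The set $Y$ is lattice-convex.*

The implication in A1 makes all sublevel sets convex. It holds for convex functions and for differentiable pseudo-convex functions [16, Chapter 9]. In particular, A1 covers the functions considered in [19].

### 4.1. Infeasible and feasible subproblems

For $y\in Y$, define

$$\nu(y):=\min_{x\in X}\max\{0,g_1(x,y),\dots,g_m(x,y)\},$$

$$v(y):=\min\{f(x,y):x\in X,\ g_i(x,y)\le0,\ i=1,\dots,m\}.$$

Here $v(y)=+\infty$ when $\nu(y)>0$. *Solving the subproblem at $y$* means computing this pair of values, with a minimizer. We measure infeasibility by a maximum because A1 is not preserved by sums.

Write $y\preceq z$ if $(\nu(y),v(y))$ is lexicographically at most $(\nu(z),v(z))$. Write $y\prec z$ if it is strictly smaller. A least point of $Y$ either solves (P) or shows that (P) is infeasible.

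### 4.2. Cone cuts

For $Q\subseteq Y$ and $z\in Q$, put

$$\mathcal C(Q,z):=z+\operatorname{cone}\{z-z':z'\in Q,\ z'\preceq z\}.$$

These are the cones used in [5, 18]. We say that $Q$ *excludes* the points of $\bigcup_{z\in Q}\mathcal C(Q,z)$. The set $Q$ excludes its own points, and enlarging $Q$ enlarges the cones.

**Proposition 4.1.** *Assume A1.*

(i) *If $y\in Y\cap\mathcal C(Q,z)$, then $z\preceq y$.*

(ii) *If $z\in Y$ is a convex combination of points $y_k\in Y$ with $y_k\preceq z'$, then $z\preceq z'$.*

*Proof.* (i) We can write $z$ as a convex combination of $y$ and of points $y_k\preceq z$, with positive weight on $y$. Suppose that $y\prec z$.

If $\nu(z)>0$, then $\nu(y)<\nu(z)$ and $\nu(y_k)\le\nu(z)$. Combine the minimizers defining $\nu(y)$ and $\nu(y_k)$ with the same weights. By A1, the resulting $x\in X$ satisfies $g_i(x,z)<\nu(z)$ for every $i$. This is impossible.

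If $\nu(z)=0$, all these subproblems are feasible. Combining their optimal solutions gives a feasible $x$ with $f(x,z)<v(z)$. This is impossible as well.

(ii) Assume that all weights are positive and that $z'\prec z$. Then $y_1$ lies in the cone at $z$ formed from the $y_k$, while $y_1\prec z$. This contradicts (i). □

We use the following immediate observation twice:

$$\begin{gathered}\text{if } z\in Q,\quad L\subseteq\operatorname{conv}\{z'\in Q:z'\preceq z\}\ \text{ is convex, and }\ z\in\operatorname{conv}(L\cup\{y\})\setminus L,\\ \text{then } y\in\mathcal C(Q,z).\end{gathered}\tag{4.1}$$

The next proposition shows that every thick set surviving the cuts of a net is small. The net is chosen before any subproblem is solved.

**Proposition 4.2.** *Let $S\subseteq Y$ be lattice-convex, and let $Q$ be an $\varepsilon$-net of $S$. Let $A\subseteq S$ be thick with $|A|\ge2$. If $Q$ excludes no point of $A$, then*

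$$|\widehat A|\le3\cdot32^p\,\varepsilon|S|.$$

*Proof.* Work in $\operatorname{aff}A$. Put $K:=\operatorname{conv}A$ and $V:=3\cdot8^d\varepsilon|S|$. By Lemma 2.1, it suffices to prove $\operatorname{vol}K\le2^dV$. We may assume $\operatorname{vol}K>V$. Then $K$ contains at least $\varepsilon|S|$ points of $S$, so it meets $Q$.

List $Q\cap K$ as $z_1\preceq\dots\preceq z_k$. Put $K_j:=\operatorname{conv}\{z_1,\dots,z_j\}$ and $K_{k+1}:=K$. The continuous function

$$L\mapsto\min\big\{\sigma(L)/16,\ (\operatorname{vol}L/V)^{1/d}\big\}$$

vanishes at $K_1$ and exceeds 1 at $K$. It therefore equals 1 at some Minkowski combination $L=(1-\theta)K_j+\theta K_{j+1}$. Note that $K_j\subseteq L\subseteq K_{j+1}$. Let $c$ be a center of $L$.

We claim that $A\subseteq2L-c$. Otherwise there are $y\in A$ and a vector $a$ with $a^T(y+c)/2>\max_{x\in L}a^Tx$. The convex set

$$Z:=(y+L_a)/2\subseteq K\cap\operatorname{conv}(L\cup\{y\})$$

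is then disjoint from $L$. By Lemma 2.2, $\sigma(Z)\ge2$ and $\operatorname{vol}Z\ge4^{-d}V/3$. By Lemma 2.1, $Z$ contains at least $\varepsilon|S|$ integer points, and all of them belong to $S$.

Hence $Z$ contains some $z_i$. Since $z_i\notin K_j$, we have $j+1\le i\le k$, and so $L\subseteq K_i$. By (4.1), $y$ is excluded. This contradiction proves the claim.

The claim gives $\sigma(L)\ge\sigma(K)/2\ge50>16$. The minimum above is thus attained by its second term, so $\operatorname{vol}L=V$. Therefore $\operatorname{vol}K\le2^dV$. □

If the net may depend on the instance, a number of points independent of $|A|$ is enough to destroy thickness.

**Proposition 4.3.** *Assume A1 and A2. There is an absolute constant $C_1$ with the following property. For every thick $A\subseteq Y$ with $|A|\ge2$, there is a set $Q\subseteq\widehat A$ with $|Q|\le C_1^p$ such that the points of $A$ not excluded by $Q$ lie in a convex body $K'\subseteq\operatorname{aff}A$ with $\sigma(K')=96$.*

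*Proof.* Put $K:=\operatorname{conv}A$, and list all of $\widehat A$ as $z_1\preceq z_2\preceq\cdots$. Let $K_j:=\operatorname{conv}\{z_1,\dots,z_j\}$. By continuity, there is a convex body $L$ with $K_j\subseteq L\subseteq K_{j+1}$ for some $j$ and $\sigma(L)=32$.

Let $c$ be a center of $L$. Put $K':=c+3(L-c)$ and $S:=\widehat A\cap K'$. By Lemma 2.1, $|S|\le6^d\operatorname{vol}L$. Take a net $Q$ of $S$ from Lemma 2.3, with $\varepsilon=96^{-p}/3$. Then $|Q|\le C_1^p$. By Lemma 2.1 again,

$$Q\text{ meets each convex body }Z\subseteq K\cap K'\text{ with }\sigma(Z)\ge2\text{ and }\operatorname{vol}Z\ge8^{-d}\operatorname{vol}L/3.\tag{4.2}$$

We first show that

$$\widetilde L:=(c+L)/2\subseteq\operatorname{conv}(Q\cap L).$$

For any $x\in L$ and any $a$, statement (4.2) applies to $(x+L_a)/2\subseteq L$. It gives a point $z\in Q\cap L$ with $a^Tz\ge a^T(x+c)/2$. The inclusion follows by separation.

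Now let $y\in A\setminus K'$, and let $y'$ be the point where the segment $[c,y]$ leaves $K'$. Choose an outer normal $a$ of $K'$ at $y'$, scaled so that $\max_{x\in L}a^T(x-c)=1$. Then $a^T(y'-c)=3$. The set

$$Z:=\tfrac12y'+\tfrac14c+\tfrac14L_a$$

lies in $K\cap K'\cap\operatorname{conv}(\widetilde L\cup\{y\})$. It is disjoint from $L$, because $a^T(x-c)\ge3/2$ on $Z$.

By Lemma 2.2 and (4.2), there is a point $z\in Q\cap Z$. Since $z\notin K_j$, we have $z_{j+1}\preceq z$. By Proposition 4.1(ii), every $z'\in Q\cap L$ satisfies $z'\preceq z_{j+1}$. Applying (4.1) to $\widetilde L$ shows that $y$ is excluded. □

### 4.3. Reformulation of the MINLP problem

For $Q\subseteq Y$, consider the master problem

$$
\mathrm{MP}(Q)\quad\begin{cases}\min\limits_{y,\theta}\ \theta\\ \text{s.t. } \theta\ge v(z)\ \text{ or }\ y\notin\mathcal C(Q,z),\qquad z\in Q,\\ \qquad y\in Y,\ \theta\in\mathbb R.\end{cases}
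$$

Each cone is described by finitely many inequalities $a^Ty\le b$ with integer data. An integer point lies outside the cone exactly when $a^Ty\ge b+1$ for one of them. Once a lower bound on $\theta$ is supplied, binary variables therefore turn $\mathrm{MP}(Q)$ into an MILP. We measure its size by the number $|Q|$ of cone cuts. A single cut may need many rows.

**Theorem 4.1.** *Assume A1 and A2. There is a set $Q\subseteq Y$ with $|Q|\le C^p$ that excludes every point of $Y$, where $C$ is an absolute constant.*

*For this set, $\mathrm{MP}(Q)$ is infeasible if and only if (P) is infeasible. Otherwise the two problems have the same optimal value, this value is attained by the subproblem at some point of $Q$, and each optimal solution $(\bar x,\bar y)$ of (P) gives an optimal solution $(\bar y,f(\bar x,\bar y))$ of $\mathrm{MP}(Q)$.*

*Proof.* Partition $Y$ by Proposition 3.2. For each piece $A$ that is not a singleton, add the set from Proposition 4.3 to $Q$ and delete the excluded points of $A$. Partition any remainder by Proposition 3.2. Since $96<s$, the remainder either has smaller dimension than $A$ or is not thick. In both cases, all new pieces have smaller dimension than $A$.

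After at most $p$ repetitions only singletons remain, and we add them to $Q$. The sum of $G$ over the current pieces never increases. By (3.1), there are never more than $275^p$ pieces. Hence

$$|Q|\le275^p(pC_1^p+1)\le C^p.$$

If $(x,y)$ is feasible for (P), then $(y,f(x,y))$ is feasible for $\mathrm{MP}(Q)$, by Proposition 4.1(i). Conversely, let $(y,\theta)$ be feasible for $\mathrm{MP}(Q)$. Then $y\in\mathcal C(Q,z)$ for some $z\in Q$, so $\theta\ge v(z)\ge\min_Yv$. These two facts give all the assertions. □

### 4.4. An outer approximation algorithm

Fix $0<\eta\le1$ and a batch size $B\ge2$. Put

$$\rho:=B^{1/(1+\eta)},\qquad\varepsilon:=(3\cdot32^p\rho)^{-1}.$$

The algorithm keeps the assignments that have not yet been excluded, divided into thick pieces.

**Algorithm 1 (Outer approximation by cone cuts).**

1. Let $\mathcal A$ be a partition of $Y$ given by Proposition 3.2.
2. For each $A\in\mathcal A$, choose an $\varepsilon$-net $Q_A$ of $\widehat A$ by Lemma 2.3. Put $Q:=\bigcup_AQ_A$.
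3. Solve the subproblems at all points of $Q$ independently. Sort these points by $\preceq$, and update the least point $y^*$ found so far.
4. Delete from every piece the points excluded by $Q$. Replace each nonempty remainder by a partition given by Proposition 3.2.
5. If a piece remains, return to step 2. Otherwise stop. If $\nu(y^*)>0$, report infeasibility. If not, return $y^*$ with its subproblem solution.

**Theorem 4.2.** *Assume A1 and A2. There is a constant $C_\eta$, depending only on $\eta$, such that the following holds for $B\ge C_\eta^{\,p}$. Algorithm 1 solves at most $B$ subproblems in each iteration. It solves (P), or proves it infeasible, within*

$$\max\Big\{1,\Big\lceil(1+\eta)\frac{\log|Y|}{\log B}\Big\rceil\Big\}$$

*iterations. In particular, for $|Y|\ge2$, a total of $2^{O(p)}\log|Y|$ subproblems and comparisons suffices.*

*Proof.* By A2, all the nets lie in $Y$. By (3.1) and Proposition 3.2, the sum of $G$ over the pieces never exceeds $275^p$, and so neither does their number. Lemma 2.3 gives

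$$|Q|\le275^p\,C_0^p\cdot3\cdot32^p\,\rho\,\log(6\cdot32^p\rho).$$

Since $B=\rho^{1+\eta}$, this is at most $B$ when $B\ge C_\eta^{\,p}$ for a suitable $C_\eta\ge2$.

Let $A'$ be a piece created from $A$ in step 4. It is thick, and $Q_A$ excludes none of its points. By Proposition 4.2, either $A'$ is a singleton or $|\widehat{A'}|\le|\widehat A|/\rho$. At the start of iteration $k$, every piece therefore satisfies

$$|\widehat A|\le\max\{1,|Y|\rho^{1-k}\}.$$

For $k=\max\{1,\lceil\log|Y|/\log\rho\rceil\}$, the right side is at most $\rho\le1/\varepsilon$. An $\varepsilon$-net of $\widehat A$ then contains all of $\widehat A$, so no piece survives this iteration.

At termination every $y\in Y$ has been excluded. Proposition 4.1(i) gives $y^*\preceq y$, which proves correctness.

For the last assertion, take $\eta=1$ and the least admissible integer $B$. Sorting uses $O(B\log B)$ comparisons per iteration. □

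The usual adversary for one-dimensional search gives a nearly matching lower bound on every $Y$.

**Theorem 4.3.** *Fix $Y$ and an integer $B\ge1$. Consider a deterministic method that learns about the instance only through the values $\nu$ and $v$, requested in batches of at most $B$ points of $Y$. If it solves all instances satisfying A1 within $r$ iterations, then*

$$r\ge\frac{\log((|Y|+1)/2)}{\log(B+1)}.$$

*Proof.* Take $X=\{0\}$ and $g_i\equiv-1$. Order $Y$ by a linear function $a^Ty$ that is injective on $Y$. We maintain an interval $I$ of points that have not been requested, initially $I=Y$.

After a batch is chosen, take a longest subinterval $I'\subseteq I$ that avoids it. Then $|I'|+1\ge(|I|+1)/(B+1)$. Give the points of $I\setminus I'$ values that are below all earlier values and that decrease strictly toward $I'$ on each side. Replace $I$ by $I'$.

If the stated inequality fails, then $|I|\ge2$ after $r$ iterations. Any point of $I$ can be made the unique minimizer of a strictly unimodal completion of the values. Let $h$ be the piecewise linear interpolant of that completion. Then $f(x,y)=h(a^Ty)$ satisfies A1 and agrees with all the answers. The method therefore fails on some instance. □

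**Remark 4.1.** (i) Proposition 4.1 does not use A2. For any finite $Y$, the problem $\mathrm{MP}(Y)$ is thus equivalent to (P). Moreover, repeatedly solving the subproblem at a point not yet excluded solves (P) within $|Y|$ steps. This gives corrected forms of [19, Theorems 4.2 and 4.4] for all finite $Y$, without differentiability or calmness.

(ii) Theorems 4.1 and 4.2 use A1 only through Proposition 4.1(i). Their bounds therefore also hold for the discrete convic functions of [18], which are defined by that property.

## 5. Examples

The first example concerns the linear cuts of [19].

**Example 5.1.** Let $X=[0,1]$, $Y=\{0,1\}$, $f(x,y)=x$ and $g(x,y)=1-e^{-y}$. The function $g$ is pseudo-convex in the sense of [19]. Both subproblems are calm, since $g$ does not depend on $x$. The optimal solution is $(0,0)$.

At the infeasible assignment $y=1$, the cut [19, (4.5)] reads

$$1-e^{-1}+e^{-1}(y-1)\le0,\qquad\text{that is,}\qquad y\le2-e<0.$$

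It removes all of $Y$. Started at $y=1$, the algorithm of [19] therefore stops without a feasible point. In contrast, $\mathcal C(Y,1)=[1,\infty)$.

The next example shows that the exponential growth in Theorem 4.1 is necessary. An exponential lower bound for comparison methods already appears in [5].

**Example 5.2.** Let $f(x,y)=\|y\|_2^2$, $g_i\equiv-1$ and $Y\supseteq\{-1,0,1\}^p$. Suppose that $y\in\{-1,0,1\}^p$ lies in $\mathcal C(Q,z)$. Every nonzero generator $z-z'$ of this cone satisfies $z^T(z-z')>0$. On the other hand,

$$z^T(y-z)\le\sum_i(|z_i|-z_i^2)\le0.$$

Hence $y=z$. A set that excludes all of $Y$ must therefore have at least $3^p$ points.

The last example shows why the hypotheses of Theorem 4.2 are needed.

**Example 5.3.** The function $\min\{1,\|y-y^*\|_\infty\}$ is continuous and quasi-convex, and it equals 1 at every integer point other than $y^*$. If A1 is weakened to quasi-convexity, a method based on values can thus need $|Y|-1$ subproblems; compare [5].

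The same happens when $Y$ is the vertex set of a polytope, because arbitrary values at the vertices extend to a continuous convex function. So A2 cannot be dropped. Taking $Y=\{0,1\}^p$, which does satisfy A2, shows that the iteration bound requires batches of exponential size.

## 6. Conclusions

For continuous semistrictly quasi-convex problems over the integer points of a polytope, the order of the subproblem values is enough for outer approximation. A master problem with $2^{O(p)}$ cone cuts is exact, whatever the range of the integer variables. With sufficiently large single-exponential batches, the number of iterations is essentially that of one-dimensional search among $|Y|$ points.

Two questions remain open here. One is the best constant in Theorem 4.1, which is at least 3. The other is whether the partitions and nets can be maintained in time $2^{O(p)}$ times a polynomial in the encoding length of the polytope.
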